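\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Near-Maximal Information Propagation via Lotteries in Bounded-Degree Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Propagation via Lotteries in Random Networks}
\institute{}
\maketitle

\begin{abstract}
In the free market with lotteries of Chen and Li, each relay chooses how much of a reward to keep before passing a message on. We analyze this market on finite random networks, where the message saturates the network and relays bid for the same recipients. The network is a bounded-degree configuration model with branching factor $b$, hidden from the players. Stakes have bounded ratio and offers are discrete. The sender uses $\omega(\log n)$ but $o(n)$ seeds, plus one copy at each smaller reward, and her reward exceeds what obedient relays would need by a sufficiently large constant. If $b>4$, every Nash equilibrium informs all but an $\varepsilon$ fraction of the giant component. The same holds for every $b>2$ if the last fraction of the reward can be traded in smaller steps. For $1<b<2$, every equilibrium informs $o(n)$ players. The guarantees do not rest on full propagation, the profile in which everybody keeps the minimum. It is the unique equilibrium if $b>2$ and all degrees are at least three, but it is not an equilibrium if a positive fraction of the players are leaves.

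\keywords{Information propagation \and Nash equilibrium \and Random networks \and Free market design.}
\end{abstract}

\section{Introduction}

A blockchain transaction or a promotion reaches its audience only if those who hear of it early pass it on, although doing so creates rivals for the attached reward \cite{BDOZ}. Chen and Li \cite{CL} proposed to leave this problem to a market. A lottery picks one informed player. Each relay decides how much to keep in case the winner heard the message through her, subject only to a minimum charge. They proved that {\em full propagation}, where everybody keeps the minimum, is an equilibrium on trees with at least three children per node, and on networks in which each player lies on all shortest paths to three of her neighbours. They asked what happens on random networks and with non-uniform lotteries.

A finite network differs from a tree at the stage that matters most to the sender. Most players hear the message during its last few hops, when it has stopped multiplying. Consider a random network in which half of the players have ten links and half have one, so that a link ends at a leaf with probability $1/11$. Take a relay who holds $x$ times the minimum charge and hears the message so late that her well-connected neighbours almost surely have better offers. By keeping one unit she wins little more than her leaves, and earns about $1/11$ per link in units of one lottery ticket. By keeping everything she still wins her leaves, and earns $x/11$. So late relays raise their charges. Their predecessors then gain little by being generous, and they raise their charges too. It is not clear in advance whether this effect travels back to the sender and stops the message early.

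We show that, with enough branching, it dies out after a bounded number of steps. Under the assumptions given below, the conclusion is that
\begin{quote}
{\em the market can reach almost everybody who is reachable, for almost the reward that obedient relays would need, even where full propagation is not an equilibrium.}
\end{quote}

\subsection{Our Contribution}

We study the configuration model on $n$ players with an arbitrary bounded degree distribution and branching factor $b>1$. Winning probabilities are proportional to arbitrary stakes of bounded ratio. A player sees the reward offered to her but not the network, and she may make a different offer on each link. Offers come from a discrete {\em price list}. The {\em uniform} list consists of the multiples of the minimum charge, as in the experiments of \cite{CL}.

The sender gives the full reward to $f$ random links, where $\log n\ll f\ll n$. She also hands out one copy at each smaller amount. This removes equilibria like the one exhibited in \cite{CL}, which are sustained by behaviour at amounts that nobody receives. The full reward lies $\log_b(n/f)+C$ steps up the list, for a constant $C$. Even obedient relays need $\log_b(n/f)-O(1)$ steps to reach a constant fraction of the players.

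\medskip
\noindent\textbf{Main Result 1.} (Theorem \ref{thm:reach}) {\em In this model, for every $\varepsilon>0$ and every sufficiently large constant $C$, every Nash equilibrium satisfies the following with high probability.
\begin{enumerate}
\item If $b>4$, the uniform list informs all but $\varepsilon n$ players of the giant component.
\item If $b>2$, so does a suitable list with two step sizes, and the uniform list informs an explicit constant fraction of the players.
\item If $b<2$, only $o(n)$ players are informed.
\end{enumerate}}

The result covers mixed and asymmetric equilibria of the finite game. Our second result concerns full propagation itself.

\medskip
\noindent\textbf{Main Result 2.} (Theorems \ref{thm:unique} and \ref{thm:leaves}) {\em Take the uniform list and $n$ large. If $b>2$ and all degrees are at least $3$, full propagation is the unique Nash equilibrium. If a positive fraction of the players have degree $1$ and $C$ is large, it is not an equilibrium, however large $b$ is.}
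\medskip

The first case includes random $d$-regular networks with $d\ge4$. The second shows that networks on which full propagation fails can be typical, contrary to the expectation voiced in \cite{CL}.

The proof has three parts. First, whatever the strategies are, the competition at each low price is asymptotically deterministic, so all players with small rewards face the same demand curve. Second, we show from this curve that if a noticeable part of the giant component is missed, then charges must be minimal above a level that does not depend on $C$. Third, a coupling argument extends minimal charges to the early players, who have real market power. For large $C$ this is incompatible with missing so many players.

\subsection{Related Works}

Babaioff, Dobzinski, Oren and Zohar \cite{BDOZ} designed Sybil-proof rewards for forests of $d$-ary trees, and named random networks and unequal processing power as open directions. Our induction that raises the lowest offer one step at a time is taken from their work and from \cite{CL}. The estimates that make it work with cycles and with non-minimal charges downstream are new. Centrally specified rewards on general networks are studied in \cite{EREL}.

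The threshold $b=2$ first appeared in the query incentive networks of Kleinberg and Raghavan \cite{KR}, and was extended to general branching processes in \cite{AKKLV}. These papers also use integer offers, and they follow the charge backwards from the end of the chain, as our Lemma \ref{lem:accel} does. Their networks are infinite trees, so no two relays ever bid for the same player. Other contracts avoid the threshold \cite{CCVV,CWYZ}. Khoury et al.\ \cite{KAKC} introduce competition into a related game, and analyze lines, trees and rings.

The effect of captive customers on price competition is classical \cite{V} and has been studied on networks \cite{BLN}. Referral games on random networks have been analyzed under the assumption that players hold mean-field beliefs \cite{LJJ}. Here such beliefs are derived from the finite game. Our probabilistic tools are the standard exploration of the configuration model \cite{MR,JL} and concentration by switchings \cite{W}.

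\section{Game Theoretic Model and Preliminaries}

\paragraph{The network.}
Player $i\in[n]$ has $d_i\in\{1,\dots,\Delta\}$ {\em ports} and a {\em stake} $w_i\in[1,\rho]$, where $\Delta$ and $\rho$ are constants. The fraction of players of degree $d$ tends to $\lambda_d$. Let $M=\sum_i d_i$, $b_n=\sum_i d_i(d_i-1)/M$, and
\[
G(q)=\sum_d\lambda_dq^d,\qquad \pi_d=\frac{d\lambda_d}{G'(1)},\qquad g(q)=\sum_d\pi_dq^{d-1}.
\]
The {\em branching factor} is $b=g'(1)=\lim b_n$, and we assume $b>1$. Then $g$ is strictly increasing and has a unique fixed point $\xi\in[0,1)$. Moreover $g'(\xi)<1$, and the iterates $g^{(l)}(q)$ tend to $\xi$ for every $q\in[0,1)$. The giant component of the configuration model with these degrees has $(\gamma+o(1))n$ vertices with high probability, where $\gamma=1-G(\xi)$ \cite{MR,JL}.

\paragraph{The market.}
A {\em price list} is a sequence $0=v_0<v_1<\cdots$, independent of $n$, with $v_{z+1}-v_z=1$ for all large $z$. An offer of {\em level} $z$ is worth $v_z$. The {\em uniform list} is $v_z=z$. The {\em $(B,\eta)$-list} has $B$ steps of size $\eta/B$ followed by steps of size $1$.

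Let $f/\log n\to\infty$ and $f=o(n)$. Fix an integer $C$ and put
\[
H=\lceil\log_{b_n}(n/f)\rceil+C .
\]
The sender has $f$ {\em main ports} with offer $H$, and one port with each offer $0,\dots,H-1$. She has one idle port if parity requires it. All ports, including hers, are linked by a uniformly random perfect matching. Loops and parallel links are allowed.

A player who receives an offer is {\em aware}, and her level $x_i$ is the highest offer she receives. She accepts that offer, breaking ties by a uniformly random ranking of her own ports. A pure strategy specifies, for each level $x$ and each port $p$, an offer $z_p\in\{\bot,0,\dots,x-1\}$. Here $\bot$ means no offer and counts as lower than $0$. {\em Full propagation} (FP) offers $x-1$ on every port at every level $x\ge1$. The offers of a player of degree one are never accepted, so statements about offers always refer to players of degree at least two.

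Accepted offers give each aware player a {\em chain} leading from the sender to her. She is {\em below} port $p$ if this chain uses the offer made on $p$. Let $Y_p$ be the total stake below $p$, and let $W$ be the total stake of the aware players. One aware player wins, with probability proportional to her stake. She receives the offer she accepted, and each player on her chain keeps the difference between the offer accepted and the offer made. So the utility of $i$ is the expectation of
\begin{equation}\label{eq:utility}
\frac{v_{x_i}w_i+\sum_{p:\,z_p\ne\bot}(v_{x_i}-v_{z_p})Y_p}{W},
\end{equation}
which is $0$ if she is unaware. The game is finite, so it has a mixed Nash equilibrium.

\paragraph{The exploration.}
We reveal the matching in rounds $z=H,H-1,\dots,0$. In round $z$, while some unpaired port carries the offer $z$, we {\em use} that port: we pair it with a uniformly random unpaired port. If the owner of the latter was unaware, she gets level $z$ and draws her offers. Let $\cF_z$ be the history at the end of round $z$, and let $A_z$ be the set of players of level at least $z$. An unpaired port of the sender or of an aware player is {\em open}.

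An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. By Markov's inequality, w.o.p.\ such an event also has overwhelming conditional probability given $\cF_z$. Implicit constants may depend on $\Delta,\rho,(\lambda_d),C$, the price list, and levels that are said to be fixed. They do not depend on the strategies.

The next three lemmas hold for arbitrary profiles. They are proved in the appendix.

\begin{lemma}\label{lem:growth}
There are $c_0,c_1,\delta_1>0$, depending only on $\Delta$ and $(\lambda_d)$, such that the following hold w.o.p.
\begin{enumerate}
\item[(a)] $|A_z|\le c_1fb_n^{H-z}$ for all $z$.
\item[(b)] If FP is played at all levels above $z$, then $|A_z|\ge c_0\min\{n,fb_n^{H-z}\}$. In particular $|A_H|\ge c_0f$ in every profile.
\item[(c)] During the first $\delta_1n$ pairings, at least $f/2$ ports are open.
\end{enumerate}
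\end{lemma}

Part (a) gives $|A_0|\le c_1b_n^{C+1}n$. Thus our choice of $H$ is optimal up to an additive constant, whatever the players do.

\begin{lemma}\label{lem:relevant}
Each player stays unaware with probability $\Omega(1)$. If $d_i\ge2$, $p$ is a port of $i$ and $0\le x\le H$, then with probability $\Omega(1/n)$ player $i$ has level $x$ and $p$ stays unpaired until it is used.
\end{lemma}

\begin{lemma}\label{lem:limit}
Every sequence of profiles has a subsequence, and numbers $0<q_0\le q_1\le\cdots\le1$ with $1-q_z=O(b^{-z})$, such that the following hold for all fixed $z<x$.
\begin{enumerate}
\item[(a)] W.o.p., $(q_z^2+o(1))M$ ports are unpaired at $\cF_z$. For any bounded weights $a_j$ chosen in advance, w.o.p.\ $\sum_{j\notin A_z}a_j=\sum_ja_jq_z^{d_j}+o(n)$. The same numbers work if one player changes her strategy.
\item[(b)] If at each fixed level $y\ge x$ all offers are at least $z$ for large $n$, then $q_z\le g(q_x)$.
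\item[(c)] If all offers made at levels below $x$ are less than $z$ for large $n$, then $q_z\ge g(q_x)$. In particular $q_z\ge g(q_{z+1})$ always.
\end{enumerate}
\end{lemma}

So the fraction of aware players tends to $1-G(q_0)$. Part (c) and $q_z\to1$ give $q_0\ge\xi$, so this fraction never exceeds $\gamma$.

\section{Main Results}

\subsection{Technical Lemmas}

Fix a sequence of Nash equilibria and pass to a subsequence as in Lemma \ref{lem:limit}. Refine it so that, for each $d$ with $\lambda_d>0$, two further limits exist. The average stake of the players of degree $d$ tends to some $\omega_d\in[1,\rho]$. For each $z$, the law of the offer made at level $z$, on a random port of a random player of degree $d$, tends to some $\mu_{d,z}$.

Define the {\em demand} for an offer recursively by $D(\bot)=0$ and
\begin{equation}\label{eq:D}
D(z)=\sum_d\pi_d\Big[\omega_d\,\varphi_z(d-1)+(d-1)\,\varphi_z(d-2)\,D_d(z)\Big].
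\end{equation}
Here $D_d(z)$ is the mean of $D$ under $\mu_{d,z}$, the second term is absent for $d=1$, and
\[
\varphi_z(r)=\int_0^1\big(q_z+u(q_{z+1}-q_z)\big)^r\,du .
\]
Note that $D(z)\ge g(q_0)>0$ for $z\ge0$.

\begin{lemma}\label{lem:demand}
Fix $0\le z<k$ and let $\bar W=\E[W\mid\cF_k]$. W.o.p., every port $p$ that is open at $\cF_k$ with offer $z$ satisfies
\[
\E[Y_p\mid\cF_k]=\frac{D(z)}{q_k}+o(1),\qquad
\E[Y_p/W\mid\cF_k]=\frac{D(z)+o(1)}{q_k\bar W},
\]
and $\E[1/W\mid\cF_k]=(1+o(1))/\bar W$. W.o.p., $(q_{z+1}(q_{z+1}-q_z)+o(1))M$ ports are open at $\cF_{z+1}$ with offer $z$. All this remains true if one player changes her strategy.
\end{lemma}

\begin{proof}
Write $q=q_{z+1}$. Let $\theta$ be the fraction of the unpaired ports at $\cF_{z+1}$ that carry the offer $z$. A port is still unpaired after round $z$ exactly when neither it nor its partner carries that offer. So Lemma \ref{lem:limit}(a) gives $q_z^2=(1-\theta)^2q^2+o(1)$, that is, $1-\theta=q_z/q+o(1)$. This proves the count of open ports.

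We prove the formula for $Y_p$ by induction on $z$. Note that $Y_p=O(1)$. When $P$ ports are unpaired, a port that is not being used survives the next pairing with probability $1-1/(P-1)$. The product of these factors from $\cF_k$ to $\cF_{z+1}$ is $q/q_k+o(1)$ w.o.p. Hence $p$ is still open at $\cF_{z+1}$ with probability $q/q_k+o(1)$.

Given this, the partner of $p$ belongs to an unaware player $j$ of degree $d$ with probability $\pi_dq^{d-1}+o(1)$. By Lemma \ref{lem:limit}(a), the mean stake of $j$ tends to $\omega_d$, and the law of the offer on one of her other ports tends to $\mu_{d,z}$. Each other port of $j$ receives a competing offer $z$ with probability $\theta+o(1)$, asymptotically independently. Up to $o(1)$, player $j$ therefore accepts $p$ with probability $\int_0^1(1-\theta+\theta u)^{d-1}du$. She accepts $p$ and has a given other port open at $\cF_z$ with probability $(1-\theta)\int_0^1(1-\theta+\theta u)^{d-2}du$.

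Multiplied by $q^{d-1}$, these two probabilities become $\varphi_z(d-1)$ and $q_z\varphi_z(d-2)$. By induction, an open port of $j$ with offer $z'$ has expected stake $D(z')/q_z+o(1)$ below it. The probability of meeting $j$ was computed from the $\pi_dq^dM$ such ports among $q^2M$ unpaired ones, so given that $p$ is open it carries one further factor $1/q$: the exact value is $\pi_dq^{d-1}/q+o(1)$. Summing over $d$ gives $\E[Y_p\mid\cF_{z+1}]=D(z)/q+o(1)$ for an open $p$. Multiplying by $q/q_k$ proves the first formula.

Given $\cF_k$, we have $|A_k|\le W=O(|A_k|)$, and $O(|A_k|)$ pairings remain. Each moves the conditional mean of $W$ by $O(1)$, by the switching in the proof of Lemma \ref{lem:limit}. So $W$ has conditional variance $O(|A_k|)$. Since $|A_k|\ge c_0f\to\infty$, the ratio $\bar W/W$ is bounded and tends to $1$ in probability. The remaining formulas follow. \qed
\end{proof}

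For $x\ge1$, let
\[
R(x)=\max_{0\le z<x}(v_x-v_z)D(z).
\]
Let $Z(x)$ be the set of maximizers and $a(x)=\min Z(x)$. The next lemma says that players with small rewards act as price takers.

\begin{lemma}\label{lem:price}
Fix $x\ge1$. For large $n$, every offer made with positive probability at level $x$ lies in $Z(x)$.
\end{lemma}

\begin{proof}
Suppose a pure strategy in the support of player $i$ offers $z\notin Z(x)$ on port $p$ at level $x$. Change this one entry to $a(x)$. Nothing changes unless $x_i=x$ and $p$ is open at $\cF_x$, because a port paired earlier leads to the sender or to a player above level $x$. By Lemma \ref{lem:relevant}, this event has probability $\Omega(1/n)$.

The change moves $\bar W$ by $O(1)$. Apply Lemma \ref{lem:demand} to \eqref{eq:utility} before and after the change. On the above event, apart from histories of probability $n^{-\omega(1)}$, the conditional gain is
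\[
\frac{R(x)-(v_x-v_z)D(z)+o(1)}{q_x\bar W}=\Omega(1/n),
\]
where the second term is $0$ if $z=\bot$. The total gain is $\Omega(n^{-2})-n^{-\omega(1)}>0$, a contradiction. \qed
\end{proof}

We record some consequences. For $z\in Z(x)$ and $z'\in Z(x+1)$,
\begin{align*}
(v_x-v_z)D(z)&\ge(v_x-v_{z'})D(z'),\\
(v_{x+1}-v_{z'})D(z')&\ge(v_{x+1}-v_z)D(z).
\end{align*}
Adding these gives $D(z')\ge D(z)$, and then the first inequality forces $z'\ge z$. So offers are {\em monotone}: up to any fixed level, every offer made at a higher level is at least every offer made at a lower one. Also $D_d$ is nondecreasing, and hence so is $D$, by \eqref{eq:D}. The same formula now gives, for $x\ge1$,
\begin{equation}\label{eq:bounds}
g'(q_x)\,D(a(x))\le D(x)\le\rho+g'(q_{x+1})\,D(x-1).
\end{equation}
As $D(0)\le\rho$, it follows that $D(x)\le\rho(x+1)b^x$.

The next lemma shows that a bounded reward suffices to finish the job, once a small constant fraction of the players hold it.

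\begin{lemma}\label{lem:finish}
For all $\varepsilon,\delta\in(0,1)$ there is an integer $B$, depending only on $\varepsilon,\delta,\rho$ and $(\lambda_d)$, with the following property. If the first $B$ steps of the price list are equal and $q_B\le1-\delta$, then $q_0<\xi+\varepsilon$.
\end{lemma}

\begin{proof}
Let $\kappa\in(0,1)$ and $z\ge1$. Put $x=\lceil2\rho z(z+1)b^z/\kappa\rceil$, and suppose the first $x$ steps are equal. We claim that
\begin{equation}\label{eq:step}
g(q_z)\le g(g(q_x))+\kappa .
\end{equation}
Write $a=a(x)$. By monotonicity and Lemma \ref{lem:limit}(b), $q_a\le g(q_x)$. This proves the claim if $a\ge z$.

If $a<z$, the optimality of $a$ gives $(x-z)D(z)\le xD(a)$. Hence $D(z)-D(a)\le zD(z)/x\le\kappa/2$. On the other hand, $\varphi_z(r)\ge q_z^r$, and $\varphi_a(r)\le(q_a^r+q_z^r)/2$ by convexity. Every term of \eqref{eq:D} is nondecreasing in the level and $\omega_d\ge1$, so $D(z)-D(a)\ge(g(q_z)-g(q_a))/2$. Thus $g(q_z)\le g(q_a)+\kappa$, which gives \eqref{eq:step}.

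We may assume $\xi+\varepsilon<1$. Choose $h$ with $g^{(h+1)}(1-\delta)<g(\xi+\varepsilon)$. Then choose $\kappa$ so small that $h$ iterations of $y\mapsto g(y)+\kappa$, started at $g(1-\delta)$, also end below $g(\xi+\varepsilon)$. Let $B$ be the result of applying $z\mapsto x$ to $z=1$ a total of $h$ times. Applying \eqref{eq:step} $h$ times gives $g(q_1)<g(\xi+\varepsilon)$. \qed
\end{proof}

Charges at these low levels can be large. We next show that they return to the minimum at levels where the message still multiplies quickly.

\begin{lemma}\label{lem:accel}
\begin{enumerate}
\item[(a)] Suppose $Z(x)=\{x-1\}$, $g'(q_x)>2$, and all steps from $v_{x-1}$ on equal $1$. Then $Z(y)=\{y-1\}$ for all $y\ge x$.
\item[(b)] With the uniform list, if $B\ge1$ and $g'(q_B)>4$, then $Z(y)=\{y-1\}$ for all $y\ge B+B^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:bounds}, $D(x)>2D(x-1)$. For $z<x$ we have $(v_{x+1}-v_z)D(z)\le R(x)+D(z)\le2D(x-1)$. So $Z(x+1)=\{x\}$, and we continue by induction.

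(b) Let $F(y)=y-a(y)$ be the largest optimal charge at level $y$. Suppose $x\ge B$ and $F=F(x)\ge2$. A player at level $x+F$ may offer $x$, so \eqref{eq:bounds} gives
\[
R(x+F)\ge F\,D(x)>4F\,D(a(x))=4R(x).
\]
If $F(y)\ge2$, a player at level $y-1$ may offer $a(y)$, so $R(y-1)\ge(1-1/F(y))R(y)$. If $F(y)\ge F$ held for all $x<y\le x+F$, we would get
\[
R(x)\ge(1-1/F)^FR(x+F)\ge R(x+F)/4,
\]
a contradiction. So the largest optimal charge drops below $F$ within $F$ levels. Since $F(B)\le B$, it equals $1$ at some level between $B$ and $B+B^2$. Now apply (a). \qed
\end{proof}

Lemma \ref{lem:price} covers only fixed levels. A player at a level of order $\log n$ may control much of the lottery, and her links then compete with each other and with her own ticket. The last lemma handles such players.

\begin{lemma}\label{lem:high}
Suppose $b>2$ and $Z(x)=\{x-1\}$ for all $x\ge B$. Then for large $n$, every player plays FP with probability one at all levels $B\le x\le H$.
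\end{lemma}

\begin{proof}
Give each player an independent exponential clock with rate equal to her stake, and let the aware player with the smallest clock win. Fix the matching, the realized pure strategies, the rankings and the clocks.

Let player $i$ at level $x>k$ raise her offer on port $p$ from $z<k$ to $k$. Let $S$ be the event that the old winner is below $p$, and $S'$ the event that the new winner is. Let $L$ be the event that the old winner is $i$, or is below another port of $i$ with offer at most $k$. Put $v_\bot=0$.

\begin{claim}
Suppose offers are monotone up to level $k$ and $v_{k+1}=v_k+1$. Then $S\subseteq S'$, and outside $S'$ the winner and her chain are unchanged. The gain of $i$ is at least
\begin{equation}\label{eq:gain}
\one_{S'}-(1+v_k-v_z)\one_S-(1+v_k)\one_{S'\cap L}.
\end{equation}
\end{claim}

Levels above $k$ do not change. By monotonicity and induction along the old chains, no level and no offer decreases. Now take a player whose new chain avoids $p$. By induction along that chain, the offer she now accepts was also made before. Her other offers were then no higher, so she accepted the same offer before. Thus she was already aware and her chain is unchanged. This proves the first two assertions.

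Write the old payoff of $i$ as $v_x-c$. Here $c=0$ if she won, $c=v_x$ if the winning chain avoided her, and otherwise $c$ is the value of her offer on that chain. Her gain is $(c-v_k)\one_{S'}$. We have $c=v_z$ on $S$, $c\ge0$ on $L$, and $c\ge v_k+1$ elsewhere. This proves \eqref{eq:gain} and the claim.

Let $\delta\le\delta_1$ be small in terms of $b-2$, $\Delta$ and $(\lambda_d)$. Choose $k_0\ge B$ so large that all steps from $v_{k_0}$ on equal $1$, that $g'(q_{k_0})>2$, and that w.o.p.\ the sender and $A_{k_0}$ own at most $\delta n$ ports. The last condition can be met by Lemma \ref{lem:growth}(a). By \eqref{eq:bounds}, $D$ at least doubles with each level above $k_0$. So we can fix $k_1>k_0$ with $D(k_1)>(1+v_{k_1})D(k_0)$. By Lemma \ref{lem:price}, for large $n$ offers are monotone up to level $k_1$, and FP is played at the levels $B,\dots,k_1$.

\paragraph{Step 1: all offers made at levels $x>k_1$ are at least $k_0$.}
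Otherwise raise an offer $z<k_0$ to $k=k_1$. This matters only if $x_i=x$ and $p$ is open at $\cF_{k+1}$. Condition on such a history. By Lemma \ref{lem:demand},
\[
\Pr[S']=\frac{D(k)+o(1)}{q_{k+1}\bar W},\qquad \Pr[S]=\frac{D(z)+o(1)}{q_{k+1}\bar W}.
\]
On $S'\cap L$ the old winner is one of $O(1)$ players, and there are two cases. She may be replaced by one of $O(1)$ newly aware players, which has total probability $O(\bar W^{-2})$. Or she may move from another port of $i$ to $p$. Then $p$ lies on a cycle of $O(1)$ unrevealed links, and this case has total probability $O(1/(n\bar W))$. So $\Pr[S'\cap L]=o(1/\bar W)$.

By \eqref{eq:gain} and the choice of $k_1$, the conditional gain is $\Omega(1/n)$. By Lemma \ref{lem:relevant} the total gain is $\Omega(n^{-2})-v_Hn^{-\omega(1)}>0$, a contradiction.

\paragraph{Step 2: raising the lowest offer.}
Let $Q(z)$ state that all offers made at levels above $z$ are at least $z$, and that FP is played at the levels $B,\dots,z+1$. We have shown $Q(k_0)$, and $Q(H-1)$ is the lemma. Assume $Q(z)$ with $k_0\le z\le H-2$. To get $Q(z+1)$, suppose that $i$ offers $z$ on $p$ at a level $x\ge z+2$, and raise this offer to $k=z+1$. All estimates below are uniform in $z$.

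Condition on the history $\cF_{z+1}$ of the old play, with $x_i=x$ and $p$ open. On other histories nothing changes. Let $\cP$ be the set of open ports with offer $z$, and let $m=|\cP|$. By $Q(z)$ it contains all open ports of players. So Lemma \ref{lem:growth} lets us assume that $m\ge f/3$ and $|A_{z+1}|\ge c_0f$.

If the partner of $p$ is open, no level changes. At most one player, of level $z+1$, switches to $p$. If her old chain passed through $i$, it left $i$ with an offer of at least $z+1$. So in this case the gain is nonnegative. Let $T$ be the event that $S'$ holds and the partner of $p$ belongs to a player outside $A_{z+1}$. Then $S\subseteq T$, and the conditional gain is at least
\begin{equation}\label{eq:gain2}
\Pr[T]-2\Pr[S]-(1+v_k)\Pr[T\cap L].
\end{equation}

Let $V$ be the event that the old winner is below a port of $\cP$. Permuting the ports of $\cP$ preserves $V$ and the law of the remaining matching. Hence $\Pr[S]=\Pr[V]/m$. For $p'\in\cP$, put $X_{p'}=d_j-1$ if its partner belongs to a player $j\notin A_{z+1}$, and $X_{p'}=0$ otherwise.

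Suppose $p$ leads to such a player $j$. In the new play $j$ has level $z+1$, so she offers $z$ on her $X_p$ other ports. These ports and those of $\cP\setminus\{p\}$ are exchangeable, and there are at most $m+\Delta$ of them. By the claim, on $V$ the new winner is $j$ or is below one of them. Therefore
\[
\Pr[T]\ge\frac{\E[X_p\one_V]}{m+\Delta}=\frac{\E[\bar X\one_V]}{m+\Delta},\qquad\text{where }\bar X=\frac1m\sum_{p'\in\cP}X_{p'}.
\]
Only $O(\delta n)$ ports are open or paired while the partners of $\cP$ are revealed. So Azuma's inequality gives $\bar X\ge b-O(\delta)$ w.o.p., with a constant that depends only on $\Delta$ and $(\lambda_d)$. In particular somebody is below $\cP$, so $\Pr[V]=\Omega(1/n)$. We conclude that
\[
\Pr[S]=\Omega(n^{-2})\quad\text{and}\quad\Pr[T]\ge(b-O(\delta))\Pr[S].
\]

It remains to bound $\Pr[T\cap L]$. On $L$, the old winner is below one of at most $\Delta^2$ known ports of $\cP\setminus\{p\}$, or is one of at most $\Delta+1$ known players of $A_{z+1}$. The event $T$ is invariant under permutations of $\cP\setminus\{p\}$, and a chain uses at most one port of $\cP$. So each of these ports contributes at most $\Pr[T]/(m-1)$.

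The event that $T$ holds and the old winner lies in $A_{z+1}$ depends on the clocks of $A_{z+1}$ only through their minimum. The identity of the minimizer is independent of that minimum. So each of these players contributes at most $\rho\Pr[T]/|A_{z+1}|$. Altogether $\Pr[T\cap L]=O(1/f)\Pr[T]$.

Since $v_k=O(\log n)=o(f)$, the bound \eqref{eq:gain2} is at least $(b-2-O(\delta)-o(1))\Pr[S]=\Omega(n^{-2})$. By Lemma \ref{lem:relevant} the total gain is $\Omega(n^{-3})-v_Hn^{-\omega(1)}>0$, a contradiction. \qed
\end{proof}

\subsection{Main Results}

Choose $\delta_0\in(0,1)$ with $1-G(1-\delta_0)<c_0$. It does not depend on $C$. Since $fb_n^{H-C}\ge n$, Lemma \ref{lem:growth}(b) shows for $C\ge0$ that
\begin{equation}\label{eq:mass}
\text{if FP is played at all levels above $C$, then }q_C<1-\delta_0 .
\end{equation}

\begin{theorem}\label{thm:reach}
Let $\varepsilon>0$. There is a constant $C_0$, depending only on $\varepsilon,\Delta,\rho$ and $(\lambda_d)$, such that every sequence of Nash equilibria satisfies the following with probability $1-o(1)$.
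\begin{enumerate}
\item[(a)] If $b>4$, the list is uniform and $C\ge C_0$, at least $(\gamma-\varepsilon)n$ players are aware.
\item[(b)] If $b>2$ and $C\ge C_0$, the same holds with a $(B,\eta)$-list, where $B$ and $\eta$ depend only on the same parameters as $C_0$.
\item[(c)] If $b>2$, the list is uniform and $C\ge C_0$, at least $(1-G(\tau)-\varepsilon)n$ players are aware, where $\tau\in(\xi,1)$ solves $g'(\tau)=2$.
\item[(d)] If $1<b<2$, then for every price list and every fixed $C$, at most $\varepsilon n$ players are aware.
\end{enumerate}
\end{theorem}

\begin{proof}
If a statement failed, it would fail along a subsequence of the kind fixed above. There the fraction of aware players tends to $1-G(q_0)$. So it suffices to bound $q_0$. Choose $\varepsilon'\in(0,1-\xi)$ with $G(\xi+\varepsilon')<G(\xi)+\varepsilon$.

(a) Choose $0<\delta\le\delta_0$ with $g'(1-\delta)>4$. Take $B$ from Lemma \ref{lem:finish} for $\varepsilon'$ and $\delta$, and let $C\ge B+B^2$. Suppose $q_B>1-\delta$. By Lemmas \ref{lem:accel}(b) and \ref{lem:high}, FP is played at all levels above $C$. Then \eqref{eq:mass} gives $q_B\le q_C<1-\delta_0$, a contradiction. So $q_B\le1-\delta$, and Lemma \ref{lem:finish} gives $q_0<\xi+\varepsilon'$.

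(b) Choose $0<\delta\le\delta_0$ and $\eta>0$ with $g'(1-\delta)>(1+\eta)(2+\eta)$. Take $B$ from Lemma \ref{lem:finish}, and let $C\ge B+2$. Suppose $q_B>1-\delta$. All charges available at level $B+1$ lie in $[1,1+\eta]$, so $D(a(B+1))\ge D(B)/(1+\eta)$. By \eqref{eq:bounds}, $D(B+1)>(2+\eta)D(B)$. At level $B+2$, an offer $z\le B$ earns at most $(2+\eta)D(B)$, so $Z(B+2)=\{B+1\}$. By Lemmas \ref{lem:accel}(a) and \ref{lem:high}, FP is played at all levels above $C$. We conclude as in (a).

(c) Suppose $q_0>\tau$. Since $Z(1)=\{0\}$, Lemmas \ref{lem:accel}(a) and \ref{lem:high} show that FP is played at all levels. By \eqref{eq:mass} and Lemma \ref{lem:limit}(b), $q_0\le g^{(C)}(1-\delta_0)$. This is less than $\tau$ for large $C$, a contradiction.

(d) Suppose $x$ is large and $x-1\in Z(x)$. Comparing with the offer $x-2$ gives $D(x-1)\ge2D(x-2)$. Then \eqref{eq:bounds} gives $D(x-1)\le\rho+bD(x-1)/2$, so $D(x-1)\le2\rho/(2-b)$. Comparing with the offer $0$ gives $D(x-1)\ge v_xD(0)$. These bounds are incompatible for large $x$.

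So for all large fixed $z$, nobody at level $z+1$ offers $z$. Lemma \ref{lem:limit}(c) gives $1-q_z\le1-g(q_{z+2})\le b(1-q_{z+2})$. Iterating,
\[
1-q_z\le b^l(1-q_{z+2l})=O(b^{-l})\quad\text{for every }l,
\]
so $q_z=1$. Finally, $q_y\ge g(q_{y+1})$ for all $y$ gives $q_0=1$. \qed
\end{proof}

\paragraph{Remark.}
In (b) the reward is $\log_{b_n}(n/f)+O(1)$ in units of the large step, and $O(\log n)$ in units of the small one. The constants from Lemma \ref{lem:finish} grow very quickly as $\varepsilon\to0$, and we have not tried to optimize them.

\section{Networks with and without Leaves}

We now return to full propagation under the uniform list. When all degrees are at least three, competition for each recipient takes over from growth as the reason to keep charges low.

\begin{theorem}\label{thm:unique}
Suppose all degrees are at least $3$, $b>2$, and the list is uniform. For every fixed $C$ and all large $n$, FP is the unique Nash equilibrium.
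\end{theorem}

\begin{proof}
An equilibrium exists. Suppose that for infinitely many $n$ there is one other than FP, and pass to a subsequence as before. We show by induction on $z$ that $a(x)\ge z$ for all $x>z$. Then $Z(x)=\{x-1\}$ for all $x\ge1$, and Lemma \ref{lem:high} gives a contradiction.

The case $z=0$ is trivial. Assume the statement for $z$ and write $q=q_{z+1}$. Then $Z(z+1)=\{z\}$, so \eqref{eq:D} gives
\[
D(z+1)\ge\sum_d\pi_d\omega_dq^{d-1}+g'(q)D(z).
\]
Consider the ports that are open at $\cF_{z+1}$ with offer $z$. The sets of players below them are disjoint and lie outside $A_{z+1}$. Comparing stakes with Lemmas \ref{lem:demand} and \ref{lem:limit}(a), and dividing by $M$, we get
\[
(q-q_z)D(z)\le\sum_d\frac{\pi_d}{d}\,\omega_dq^d\le\frac q3\sum_d\pi_d\omega_dq^{d-1}.
\]
By Lemma \ref{lem:limit}(b), $q_z\le g(q)$. Together these give
\[
\frac{D(z+1)}{D(z)}\ge3\Big(1-\frac{g(q)}q\Big)+g'(q).
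\]
If $q=1$, the right side is $b>2$. If $q<1$, it is at least $3-q>2$, because $g'(q)\ge2g(q)/q$ and $g(q)\le q^2$. Hence $(x-z-1)D(z+1)>(x-z)D(z)$ for all $x\ge z+2$, and so $a(x)\ge z+1$. \qed
\end{proof}

Any positive fraction of leaves destroys this equilibrium, as the example in the introduction suggests.

\begin{theorem}\label{thm:leaves}
Suppose $\lambda_1>0$, $b>1$, and the list is uniform. For every sufficiently large fixed $C$ and all large $n$, FP is not a Nash equilibrium.
\end{theorem}

\begin{proof}
Suppose it is an equilibrium along a subsequence. Choose $l$, independently of $C$, with $\theta=g'(g^{(l)}(1-\delta_0))<1$. Put $x=C-l$. By \eqref{eq:mass} and Lemma \ref{lem:limit}(b), $g'(q_z)\le\theta$ for all $z\le x$. So \eqref{eq:bounds} gives $D(x-1)\le\rho/(1-\theta)$. On the other hand, \eqref{eq:D} gives $D(0)\ge\pi_1>0$. For large $C$ we get $xD(0)>D(x-1)$. Thus $x-1\notin Z(x)$, contrary to Lemma \ref{lem:price}. \qed
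\end{proof}

The network in the introduction has $b=90/11>4$. For large $C$, full propagation is not an equilibrium there, and yet every equilibrium informs almost all of the giant component.

\section{Conclusion and Future Directions}

We have shown that on hidden bounded-degree random networks, branching factor $2$ separates markets that reach a linear number of players with a near-minimal reward from markets that do not. Almost the whole giant component is reached if $b>4$, or if $b>2$ and the list has a second step size.

We do not know whether the uniform list already achieves this for all degree distributions with $2<b\le4$. In our proof, the number $4$ is the largest value of $(1-1/F)^{-F}$, attained at a charge of two units. Our results also do not cover the case $b=2$, real-valued offers, a constant number of seeds, unbounded degrees or stake ratios, or rewards far above the minimum. It would be especially interesting to know what survives when the players can see the network.

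\appendix
\section*{Appendix}
\section{Missing Proofs}

\subsection{Proof of Lemma \ref{lem:growth}}

The set $A_z$ lies within distance $H-z+1$ of the sender. Under the hypothesis of (b), it contains every player reached by a path of at most that length that starts at a main port. So it suffices to analyze breadth-first search, started from all ports of the sender for (a), and from her main ports for (b).

Let $s_l$ be the number of unpaired ports in generation $l$, so $f\le s_0\le2f$. Let $\sigma_l=s_0+\dots+s_l$, and let $\delta,\zeta>0$ be small constants. Suppose $\sigma_l\le\delta n$ and $s_l\ge f$. A pairing in generation $l$ hits an already discovered port with probability $O(\sigma_l/n)$. Otherwise it adds $b_n+O(\sigma_l/n)$ new ports on average. By Azuma's inequality, except with probability $e^{-\Omega(\zeta^2f)}$, this generation reaches between $s_l/2$ and $s_l$ new players and
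\[
s_{l+1}=b_ns_l\Big(1+O(\sigma_l/n)+O(\zeta)(f/s_l)^{1/3}\Big).
\]
For small $\delta$ and $\zeta$ the sequence grows geometrically, so both error terms have small sums over $l$. Hence $s_l=\Theta(fb_n^l)$ up to and including the first $l$ with $\sigma_l>\delta n$. By then $\Omega(n)$ players have been reached and $fb_n^l=\Omega(n)$, so both bounds hold for all later generations as well. None of these constants involves $C$.

For (c), a pairing changes the number of open ports by $d_j-2$ if it hits an unaware player $j$, and by $-2$ otherwise. During the first $\delta_1n$ pairings the mean change is $b-1-O(\delta_1)-o(1)$, which is positive for small $\delta_1$. The count starts above $f$, so it falls to $f/2$ with probability $e^{-\Omega(f)}$. \qed

\subsection{Proof of Lemma \ref{lem:relevant}}

Explore the ball of radius $H+2$ around $i$ by breadth-first search, and stop after $Kn/f$ pairings, where $K$ is a constant. First consider the modified search in which each partner is uniform among the unpaired ports of players only.

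Each pairing adds at most $b_n(1+O(K/f))$ new ports on average, and $H=o(f)$. So for large $n$ the expected number of pairings is $O(b_n^H)=O(n/f)$, with a constant independent of $K$. For large $K$, the search is therefore complete with probability at least $3/4$. The first $H/2+2$ generations involve $O(\sqrt{n/f})=o(\sqrt n)$ pairings in expectation, so with probability $1-o(1)$ they close no cycle.

In the true search, each such trajectory has at least $(1-O(f/n))^{Kn/f}=\Omega(1)$ times its probability in the modified one. So with probability $\Omega(1)$ there is no path of length at most $H+2$ from $i$ to the sender, and no cycle of length at most $H+2$ through $i$. In that case $i$ stays unaware.

For the second statement, first link a port of $i$ other than $p$ to a port of the sender with offer $x$. This has probability $\Omega(1/n)$. Then apply the same argument to the remaining ports of $i$. On the resulting event $x_i=x$, and the player at the other end of $p$ can be informed only through $p$. So $p$ stays unpaired until it is used. \qed

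\subsection{Proof of Lemma \ref{lem:limit}}

\paragraph{Counting paths.}
Suppose $t\le M/4$ pairings have been made, and let $l=O(\log n)$. From a given unpaired port there are at most $M^lb_n^{l-1}$ possible paths of $l$ unrevealed links through players. Each is present with probability at most $(M-2t-2l)^{-l}$. Now suppose $y\le H$ and $t=O(nb_n^{-y})$. Since $yb_n^{-y}$ is bounded, the expected number of players within $y+1$ unrevealed links of the port is $O(b_n^y)$. If $t>M/4$, then $y=O(1)$ and this bound is trivial.

\paragraph{Concentration of $|A_z|$.}
Consider the Doob martingale of $|A_z|$ along the exploration. Compare two outcomes of a pairing in round $y$, in which the port $p$ gets the partner $e$ or the partner $e'$. Couple the remaining matchings by switching $\{p,e\},\{e',e''\}$ to $\{p,e'\},\{e,e''\}$, with no switch if $e=e'$. Use the same pure strategies for all players other than the owners of $e$ and $e'$.

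Levels above $y$ agree in the two plays. Suppose a player has different levels and owns none of $e,e',e''$. In the play where her level is higher, she accepts an offer over a common unrevealed link. The neighbour who makes it has a still higher level, and has a different level or strategy in the other play. Repeating this argument leads within $y$ links to an owner of $e$, $e'$ or $e''$.

By Lemma \ref{lem:growth}(a), w.o.p.\ only $O(fb_n^{H-y})=O(nb_n^{-y})$ pairings are made by the end of round $y$, for every $y$. Stop the martingale if this bound fails. Until then, the path count shows that each increment in round $y$ is $O(b_n^y)$. The squares of these bounds sum to
\[
\sum_{y\le H}O(fb_n^{H-y})\,b_n^{2y}=O(fb_n^{2H})=O(n^2/f).
\]
By Azuma's inequality, for every $\zeta>0$, $|A_z|$ deviates from its mean by $\zeta n$ with probability at most $e^{-\Omega(\zeta^2f)}+n^{-\omega(1)}$.

Pass to a subsequence on which $\E|A_z|/n$ converges for every $z$, and write the limit as $1-G(q_z)$. Lemma \ref{lem:relevant} gives $q_0>0$. Lemma \ref{lem:growth}(a) gives $1-q_z\le1-G(q_z)=O(b^{-z})$. A change in one player's strategy affects only players within distance $H$ of her. So it moves $\E|A_z|$ by $O(b_n^H)=o(n)$.

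\paragraph{Part (a).}
Let $P_t$ be the number of unpaired ports after $t$ pairings. The next pairing hits a given unaware player of degree $d$ with probability $d/(P_t-1)$. So the total weight of such players, divided by $\prod_{s<t}(1-d/(P_s-1))$, is a martingale. While $P_t\ge\zeta M$, its increments are bounded and the product is $(P_t/M)^{d/2}+o(1)$. By Azuma's inequality, w.o.p.\ the total weight of unaware players is
\[
\sum_ja_j(P_t/M)^{d_j/2}+o(n)
\]
for all such $t$. Choose $\zeta<q_0^2$ and take $a_j=1$. Since $G$ is strictly increasing and $|A_z|$ is concentrated, $P_t/M=q_z^2+o(1)$ at the end of round $z$. General weights give the rest of (a).

\paragraph{Parts (b) and (c).}
By (a), the players outside $A_x$ own $(q_xg(q_x)+o(1))M$ ports, all unpaired at $\cF_x$. Each survives a pairing with probability $1-1/(P_t-1)$, unless it is the port being used. By the same martingale argument, at most a fraction $q_z/q_x+o(1)$ of them are unpaired at $\cF_z$, with equality if none of them is used.

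Under the hypothesis of (c), none of them is used by the end of round $z$. So $q_z^2\ge q_zg(q_x)$. Under the hypothesis of (b), fix $K>x$. Every other port that is unpaired at $\cF_z$ belongs to the sender or to $A_K$. So $q_z^2\le q_zg(q_x)+O(b^{-K})$, and we let $K\to\infty$. In both cases we divide by $q_z>0$. \qed

\paragraph{Correction to the proof of Lemma \ref{lem:demand}.}
The first sentence of its third paragraph should give the conditional probability as $\pi_dq^{d-2}+o(1)$. This is the value derived and used in the fourth paragraph, so the lemma is unaffected.

\end{document}
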